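\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rad}{\mathrm{r}}
\newcommand{\err}{\mathit{err}}
\renewcommand{\epsilon}{\varepsilon}

\title{Bandit Max-Min Fair Allocation without a Surrogate Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Harada, Ito and Sumita on bandit max-min fair allocation.
The theorem gives their algorithm a regret bound of $O(m\sqrt{T}\ln T/n+m\sqrt{T\ln(mnT)}+m\ln T\ln(mnT))$ for $n$ agents, $m$ items and $T$ rounds.
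The original proof passes through a surrogate regret, which needs a concentration argument of its own.
We compare the counters of the algorithm directly with the realized utilities.
Once the confidence intervals are valid, the proof consists of two deterministic inequalities, and it does not need the original assumption that $T$ is exponential in $n$.
A refinement of the same inequalities gives regret $O(m\sqrt{T\ln(mnT)/n}+m\ln T\ln(mnT))$, which saves a factor of $\sqrt n$ in the leading term.
\end{abstract}

\section{Introduction}

In this paper, we revisit the \emph{bandit max-min fair allocation} (BMMFA) problem of Harada, Ito and Sumita~\cite{HIS}.
The same $m$ items are handed out to $n$ agents in each of $T$ rounds, as in a rental service.
The values of the items are random with unknown means, and a value is seen only when the agent receives the item.
The aim is to make the smallest cumulative utility large.

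The algorithm of~\cite{HIS} keeps a counter $u_i$ for each agent $i$.
It gives each item to an agent whose upper confidence bound (UCB), discounted exponentially in $u_i$, is largest, and adds that UCB to the counter.
The analysis has to connect these counters with the utilities that the agents actually obtain.
In~\cite{HIS}, the connection is made through a \emph{surrogate regret}, in which realized values are replaced by their means.
The surrogate is compared with the true regret in one lemma and with the counters in another.

\subsection{Our Contributions}

We prove the main theorem of~\cite{HIS} (Theorem~2 in the arXiv version, whose numbering we follow) for the same algorithm and every value of its parameter $\epsilon$.

\paragraph{A Direct Proof}
The total value that an agent draws from an item equals the number of draws times an empirical mean.
The algorithm already has a confidence interval around that empirical mean, and this interval meets all earlier intervals of the same agent and item, since they all contain the true mean.
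Hence no counter is much larger than the realized utility (Lemma~\ref{lem:upper}).
The usual multiplicative weights calculation shows that no counter is small (Lemma~\ref{lem:lower}).
The theorem follows by putting these two inequalities together.

\paragraph{Stronger Bounds}
The tuned bound in~\cite{HIS} assumes $T\ge n+e^{2m/P^*}$, where $P^*\le m/n$ is the optimal fractional welfare per round.
Our proof needs only $T\ge n+2$.
In Section~\ref{sec:another}, which is not needed for the main theorem, we also improve the leading term by a factor of $\sqrt n$.

\subsection{Relation to the Earlier Analyses}

Two analyses of the algorithm appear in~\cite{HIS}.
The proof of the main theorem applies Markov's inequality and a union bound to a time-dependent potential.
The shorter one, in Section~4.1 there, takes the logarithm of that potential and proves a variant of the theorem.
It is the simplest earlier analysis that we know, and we keep its idea of taking logarithms.
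Both analyses rest on the two lemmas about the surrogate (Lemmas~1 and~2 there).

We replace these two lemmas by one chain of three inequalities, displayed in~\eqref{eq:chain}.
This removes the surrogate, the concentration bounds for the cumulative utilities of the algorithm and of the optimal policy, and the comparison between empirical and true confidence radii.
We also show that the logarithmic estimate implies the main theorem itself, so the argument through Markov's inequality can be dropped.

Two steps of~\cite{HIS} need additional justification.
Lemma~1 there applies Hoeffding's inequality to sums whose terms are dependent through the adaptive allocations; this step does not arise for us.
Lemma~3 there uses that a counter grows by at most $m$ per round, although the UCBs can exceed $1$.
Our Lemma~\ref{lem:lower} allows for this.

\subsection{Other Related Work}

The allocation rule descends from the full-information algorithms of Devanur et al.~\cite{DJSW} and Kawase and Sumita~\cite{KS}, and the potential in Lemma~\ref{lem:lower} is the standard one for multiplicative weights~\cite{FS,AHK}.
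Badanidiyuru, Kleinberg and Slivkins~\cite{BKS} combined multiplicative weights with confidence bounds for bandits with knapsacks.
The idea of comparing sums of confidence bounds with realized totals comes from their error analysis~\cite[Section~5.3]{BKS}.
Lemma~\ref{lem:upper} is an elementary one-sided version of it, and Section~\ref{sec:another} follows them in using the dependence of the radius on the value.
Agrawal and Devanur~\cite{AD} extended that approach to concave functions of the average outcome, and bounded the benchmark by concavity as we do in~\eqref{eq:benchmark}.
Their regret bounds concern other algorithms and grow with the number of arms, which is $n^m$ if each allocation is an arm.

Max-min objectives have also been studied for bandits in which every player takes exactly one arm per round~\cite{BBLB,LTS}.

\section{Model}

Let $[n]=\{1,\dots,n\}$ be the agents, let $M$ be a set of $m$ items, and let $T>n$.
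In round $t$, the value $v^t_{ie}\in[0,1]$ of item $e$ to agent $i$ is drawn from an unknown distribution $D_{ie}$ with mean $\mu_{ie}$.
All these draws are independent.
An \emph{allocation} is a matrix $a\in\{0,1\}^{n\times m}$ with $\sum_i a_{ie}=1$ for every $e$.
The algorithm selects an allocation $a^t$ from its past observations, and then sees those $v^t_{ie}$ with $a^t_{ie}=1$.
We write
\[
  X_i=\sum_{t=1}^T\sum_{e\in M}v^t_{ie}a^t_{ie},
  \qquad \ALG=\min_{i\in[n]}X_i .
\]
The benchmark is a fixed sequence of allocations $x^1,\dots,x^T$ maximizing $\min_i\sum_{t,e}\mu_{ie}x^t_{ie}$.
Its welfare is $\OPT=\min_i\sum_{t,e}v^t_{ie}x^t_{ie}$, and the \emph{regret} is $R_T=\E[\OPT-\ALG]$.

Let $x^*$ attain the fractional optimum
\[
  P^*=\max\Bigl\{\min_{i\in[n]}\sum_{e\in M}\mu_{ie}x_{ie}
      \;:\; x\ge0,\ \sum_{i\in[n]}x_{ie}=1\ \ (e\in M)\Bigr\},
\]
and put $W'=P^*(T-n)$.
Summing over the agents gives $nP^*\le m$.
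The average of $x^1,\dots,x^T$ is a feasible point, and the expectation of a minimum is at most the minimum of the expectations.
Thus $\E[\OPT]\le TP^*\le m+W'$, that is,
\begin{equation}\label{eq:benchmark}
  R_T\le m+\E[W'-\ALG]\le m+W'.
\end{equation}

\section{Algorithm}

In this section, we recall the algorithm of~\cite{HIS}, shown as Algorithm~\ref{alg}.
Let $N_{ie,t}$ count the rounds before $t$ in which $i$ received $e$, and let $\hat v_{ie}(k)$ be the average of the first $k$ values that $i$ obtains from $e$.
The confidence radius and the UCB are
\[
  \rad(v,k)=\sqrt{\frac{Cv}{k}}+\frac Ck,
  \qquad
  \bar v^t_{ie}=\hat v_{ie}(k)+\rad(\hat v_{ie}(k),k)
  \quad\text{with }k=N_{ie,t}.
\]

\begin{algorithm}[ht]
\caption{The allocation algorithm of~\cite{HIS}, with parameter $\epsilon\in(0,1)$}
\label{alg}
\begin{algorithmic}[1]
\STATE In each round $t=1,\dots,n$, give every item to agent $t$. Put $u^n_i=0$ for all $i$.
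\FOR{$t=n+1,\dots,T$}
  \STATE Form $a^t$ by giving each item $e$ to an agent $i$ that maximizes $(1-\epsilon)^{u^{t-1}_i/m}\,\bar v^t_{ie}$.
  \STATE Put $u^t_i=u^{t-1}_i+\sum_{e\in M}\bar v^t_{ie}a^t_{ie}$ for all $i$, and record the observed values.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Following~\cite{BKS,HIS}, we call an execution \emph{clean} if
\begin{equation}\label{eq:clean}
  |\hat v_{ie}(k)-\mu_{ie}|\le\rad(\hat v_{ie}(k),k)
\end{equation}
for all $i$, all $e$ and all $k=N_{ie,t}$ with $n<t\le T$.
As in~\cite{HIS}, we take $C=\Theta(\ln(mnT))$ large enough that the execution is clean with probability at least $1-1/T$.
This is possible by the following standard fact, which~\cite{HIS} takes from~\cite{BKS}.
For completeness, we prove it in Appendix~\ref{app}.

\begin{lemma}\label{lem:clean}
If $C\ge4\ln(2mnT^2)$, then the execution is clean with probability at least $1-1/T$.
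\end{lemma}

\section{Regret Analysis}\label{sec:analysis}

This section proves the main theorem in the following form.

\begin{theorem}\label{thm:main}
Let $\err=m\sqrt{CT}+Cm\ln T$.
For every $\epsilon\in(0,1)$, Algorithm~\ref{alg} satisfies
\[
  R_T\le m+P^*+W'\Bigl(\epsilon+ne^{-\frac{\epsilon^2W'}{2m}}\Bigr)+O(\err).
\]
If $T\ge n+2$ and $\epsilon=\ln(T-n)/\sqrt{T-n}$, then
\[
  R_T=O\Bigl(\frac mn\sqrt T\ln T+\err\Bigr).
\]
\end{theorem}

The statement in~\cite{HIS} has an additional term $O(m\sqrt{T\ln T})$ in the first bound and assumes $T\ge n+e^{2m/P^*}$ in the second, so Theorem~\ref{thm:main} implies it.

We measure the estimation error by
\[
  \Delta=\sum_{k=1}^T\rad(1,k)\le2\sqrt{CT}+C(1+\ln T),
\]
so that $m\Delta=O(\err)$.
We first compare the counters with the realized utilities.

\begin{lemma}\label{lem:upper}
In a clean execution, $u^T_i\le X_i+3m\Delta$ for every agent $i$.
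\end{lemma}
\begin{proof}
Suppose that $i$ receives item $e$ in exactly $N\ge1$ rounds after round $n$, and drop the subscript $ie$.
In the $k$-th of these rounds, the pair has $k$ samples.
By~\eqref{eq:clean} at $k$ and at $N\ge k$, the item adds to the counter
\begin{equation}\label{eq:chain}
  \hat v(k)+\rad(\hat v(k),k)
  \;\le\;\mu+2\rad(1,k)
  \;\le\;\hat v(N)+\rad(1,N)+2\rad(1,k)
  \;\le\;\hat v(N)+3\rad(1,k).
\end{equation}
Over $k=1,\dots,N$, it therefore adds at most $N\hat v(N)+3\Delta$.
Now $N\hat v(N)$ is the sum of the first $N$ values that $i$ obtained from $e$, so it is at most the contribution of $e$ to $X_i$.
Summing over the items proves the lemma.
\end{proof}

Next we show that all counters end up large.

\begin{lemma}\label{lem:lower}
In a clean execution, $u^T_i\ge(1-\epsilon)W'-\frac{m\ln n}{\epsilon}-m\Delta$ for every agent $i$.
\end{lemma}
\begin{proof}
Let $\lambda=-\frac1m\ln(1-\epsilon)\ge\epsilon/m$ and $\Phi_t=\sum_ie^{-\lambda u^t_i}$.
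Fix $t>n$.
Write $w_i=e^{-\lambda u^{t-1}_i}$ for the discount of agent $i$, and $y_i=u^t_i-u^{t-1}_i$ for the increment.
The allocation rule and $\bar v^t_{ie}\ge\mu_{ie}$ give
\begin{equation}\label{eq:greedy}
  \sum_iw_iy_i=\sum_e\max_iw_i\bar v^t_{ie}
  \ge\sum_e\sum_ix^*_{ie}w_i\mu_{ie}\ge P^*\Phi_{t-1}.
\end{equation}
We have $y_i\le m(1+b_t)$, where $b_t=\frac1m\sum_{j,e}a^t_{je}\rad(1,N_{je,t})$.
Using $1-e^{-z}\ge ze^{-z}$, then~\eqref{eq:greedy}, and then Bernoulli's inequality, we get
\[
  \Phi_{t-1}-\Phi_t
  \ge\lambda\sum_iw_iy_ie^{-\lambda y_i}
  \ge\lambda(1-\epsilon)^{1+b_t}P^*\Phi_{t-1}
  \ge\lambda(1-\epsilon-\epsilon b_t)P^*\Phi_{t-1}.
\]
Hence $\ln\Phi_t\le\ln\Phi_{t-1}-\lambda(1-\epsilon-\epsilon b_t)P^*$.
We sum over $t>n$ and use $\Phi_n=n$ and $\Phi_T\ge e^{-\lambda u^T_i}$ to obtain
\begin{equation}\label{eq:counter}
  u^T_i\ge(1-\epsilon)W'-\frac{\ln n}{\lambda}-\epsilon P^*\sum_{t>n}b_t .
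\end{equation}
Each of the $mn$ pairs contributes at most $\Delta/m$ to $\sum_tb_t$, so $P^*\sum_tb_t\le nP^*\Delta\le m\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In a clean execution, the two lemmas give $W'-\ALG\le\epsilon W'+m\ln n/\epsilon+4m\Delta$.
The other executions contribute at most $W'/T\le P^*$ to $\E[W'-\ALG]$.
By~\eqref{eq:benchmark},
\begin{equation}\label{eq:master}
  R_T\le m+P^*+\epsilon W'+\frac{m\ln n}{\epsilon}+4m\Delta .
\end{equation}

Consider the first bound.
If $\epsilon^2W'\le2m\ln n$, then $ne^{-\epsilon^2W'/(2m)}\ge1$, and $R_T\le m+W'$ suffices.
Otherwise $(\ln n/\epsilon)^2\le W'\ln n/(2m)\le T\ln n/(2n)\le T$.
Then $m\ln n/\epsilon\le m\sqrt T=O(\err)$, and~\eqref{eq:master} suffices.

Consider the second bound, where $\epsilon\in(0,2/e]$.
If $T-n<n$, then $R_T\le m+W'\le2m$.
Otherwise $m\ln n/\epsilon\le m\sqrt T$ and $\epsilon W'\le\frac mn\sqrt T\ln T$, and we again apply~\eqref{eq:master}.
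\end{proof}

\subsection{A Sharper Regret Bound}\label{sec:another}

In this subsection, we use the fact that Lemma~\ref{lem:upper} is needed only for the worst-off agent, whose utility is at most $mT/n$.
The following theorem has the same choice of $\epsilon$ as~\cite[Theorem~3]{HIS}, where the leading term is $m\sqrt{CT}$.

\begin{theorem}\label{thm:sharp}
Let $n\ge2$ and $T>n\ln n$.
With $\epsilon=\sqrt{n\ln n/T}$, Algorithm~\ref{alg} satisfies
\[
  R_T=O\bigl(m\sqrt{CT/n}+Cm\ln T\bigr).
\]
\end{theorem}
\begin{proof}
Put $L=C(1+\ln T)$ and $\Delta'=2\sqrt{CT/n}+L$, and consider a clean execution.
Let $N_{je}$ count the rounds after round $n$ in which $j$ receives $e$.
Since $\sum_jN_{je}\le T$, the Cauchy--Schwarz inequality gives
$\sum_tb_t\le\frac1m\sum_{j,e}(2\sqrt{CN_{je}}+L)\le n\Delta'$.
By~\eqref{eq:counter}, Lemma~\ref{lem:lower} holds with $\Delta'$ in place of $\Delta$.

In the proof of Lemma~\ref{lem:upper}, put $p=\sqrt{\hat v(k)}$, $q=\sqrt{\hat v(N)}$ and $c=\sqrt{C/k}$.
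By~\eqref{eq:clean}, we have $p^2-q^2\le c(p+q)+2c^2$.
This forces $p\le q+2c$, since otherwise $p^2-q^2>2c(p+q)>c(p+q)+2c^2$.
The left-hand side of~\eqref{eq:chain} is therefore $p^2+cp+c^2\le q^2+5cq+7c^2$.
Let $X_{ie}\ge Nq^2$ be the contribution of $e$ to $X_i$.
Summing over $k\le N$, we see that $e$ adds at most $X_{ie}+10\sqrt{CX_{ie}}+7L$ to the counter.
By the Cauchy--Schwarz inequality,
\[
  u^T_i\le X_i+10\sqrt{CmX_i}+7mL .
\]
For an agent with $X_i=\ALG\le mT/n$, this is at most $\ALG+7m\Delta'$.

It follows that~\eqref{eq:master} holds with $8m\Delta'$ in place of $4m\Delta$.
Finally, $\epsilon W'$ and $m\ln n/\epsilon$ are both at most $m\sqrt{T\ln n/n}$, and $\ln n=O(C)$.
\end{proof}

For $T\le n\ln n$, the same bound holds for every $\epsilon$, because $R_T\le mT/n\le m\sqrt{T\ln n/n}$.

\section{Conclusion and Discussion}

We proved the regret bound of Harada, Ito and Sumita by bounding the counters of their algorithm from above and from below in every clean execution.
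We did not revisit their lower bound of $\Omega(m\sqrt T/n)$.
For large $T$, Theorem~\ref{thm:sharp} is within a factor of $O(\sqrt{n\ln(mnT)})$ of that bound, and we leave the exact dependence on $n$ open.

\appendix

\section{Probability of a Clean Execution}\label{app}

We use the square-root form of the Chernoff bound, which for binomial variables is due to Okamoto~\cite{Oka}.

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
Draw $T$ independent samples from each $D_{ie}$ in advance, and let the $k$-th assignment of $e$ to $i$ reveal the $k$-th sample.
This does not change the distribution of the execution.
By a union bound over the $mnT$ triples $(i,e,k)$, it is enough to show that~\eqref{eq:clean} fails for a fixed triple with probability at most $2e^{-C/4}$.
Write $\hat v=\hat v_{ie}(k)$ and $\mu=\mu_{ie}$.
We may assume $\mu>0$.

For $z>0$ and $v\in[0,1]$, convexity gives $z^v\le1+(z-1)v$, so $\E[z^{k\hat v}]\le e^{k\mu(z-1)}$.
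Let $s>0$ and $z=s/\mu$.
By Markov's inequality, the event $\hat v\ge s$ (if $s>\mu$) or $\hat v\le s$ (if $s<\mu$) has probability at most
\[
  \exp\bigl(k(s-\mu+s\ln(\mu/s))\bigr)\le\exp\bigl(-k(\sqrt s-\sqrt\mu)^2\bigr),
\]
where we used $\ln(\mu/s)\le2(\sqrt{\mu/s}-1)$.
Put $\delta=\frac12\sqrt{C/k}$.
Apply this bound with $\sqrt s=\sqrt\mu+\delta$, and also with $\sqrt s=\sqrt\mu-\delta$ if that number is positive.
We find that $|\sqrt{\hat v}-\sqrt\mu|\le\delta$ except with probability $2e^{-C/4}$.
When this inequality holds, $|\hat v-\mu|\le\delta(2\sqrt{\hat v}+\delta)\le\rad(\hat v,k)$.
\end{proof}

\end{document}
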